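\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\op}{\mathrm{op}}
\newcommand{\en}{\varepsilon_n}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Sharp Posterior Contraction under Gap Shrinkage\\ with Nonsmooth Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gap-shrinkage priors replace an exact projection by a penalty of strength $\alpha$ on a duality gap. The existing contraction theorem assumes that the relaxed and exact likelihoods of the latent variable are asymptotically proportional, and the known sufficient conditions for this exclude sparse, low-rank and boundary parameters. In this article, we prove contraction without that assumption. For a regular model in dimension $p$, a Gaussian base prior and any convex penalty that gives a proper prior, the relaxed posterior contracts at rate $\{(p/n)\log(e+\alpha/\sqrt n)\}^{1/2}$, uniformly over true values whose latent vector has norm $O(\sqrt p)$. A matching lower bound shows that the parametric rate holds for all penalties if and only if $\alpha=O(\sqrt n)$. For lasso, group lasso, nuclear-norm and sparse fused penalties, we then remove the ambient dimension from the rate: under a prior mass condition, the relaxed and exact posteriors have the same exponential contraction rates throughout an explicit range of $\alpha$. For a nuclear-norm penalty of weight $\lambda$ on $a\times b$ blocks with $a+b\ge3$, this range ends at $\lambda^2\approx(a+b-2)\log\alpha$, and the constant is sharp.
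\end{abstract}

\noindent\textit{Keywords:} Contraction rate; Doubling inequality; Fenchel--Young gap; Nuclear norm; Proximal mapping.

\section{Introduction}
A convenient way to express structural information in a prior is to draw a continuous latent vector $\beta$ and pass it through a projection or proximal mapping $T$. The resulting projected prior gives positive probability to monotone functions with flat pieces, sparse vectors or low-rank matrices \citep{lin2014,xu2023,xu2024}. Since evaluating $T$ may require an iterative solver, several continuous relaxations of constrained and implicitly defined priors have been proposed. One can penalize the distance to a constraint set \citep{duan2020,presman2023,zhou2024}, or the gradient of a differentiable loss, for which \citet{zeng2025} prove a Bernstein--von Mises theorem. For a relaxation of the first kind, placed on variance allocations in regression, \citet{aguilar2026} obtain the rate $(p\log n/n)^{1/2}$.

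\citet{duan2026} proposed to penalize the duality gap of the proximal problem, which remains tractable for nonsmooth penalties. Their main result, Theorem 4.4, states that the relaxed posterior inherits the contraction rate of the exact one. Besides five conditions on the prior, the likelihood and the shrinkage parameter $\alpha$, it assumes that the integrated relaxed likelihood of $\beta$ is asymptotically proportional to the exact likelihood. They verify this by a Laplace approximation, which needs $\alpha\to\infty$ and a nondegenerate quadratic expansion of the gap. No such expansion exists at a kink of the penalty or on an active constraint. Moreover, their consistency theorem asks for positive prior mass on the zero-gap set, which is Lebesgue null. The behavior of the posterior at the parameters that motivate the method has therefore remained open.

We settle this question in two regimes. The first allows an arbitrary convex penalty. A doubling inequality for the prior, which uses only convexity, gives a contraction rate with explicit dependence on $p$ and $\alpha$ (Theorem~\ref{thm:rate}), and projection onto a Euclidean ball shows that this rate cannot be improved (Theorem~\ref{thm:ball}). In particular, a fixed $\alpha$ suffices for the parametric rate, while an overly large $\alpha$ slows contraction and can destroy consistency.

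The second regime concerns sparse and low-rank parameters, with $p$ possibly much larger than $n$. We show that the laws of $T(\beta)$ under the exact and relaxed priors bound each other up to a fixed power, although the proportionality assumed in earlier work need not hold. Contraction rates then transfer in both directions, in a general statistical model and with no extra term for the dimension (Theorem~\ref{thm:transfer}). For nuclear-norm and group penalties we also locate the value of $\alpha$ beyond which the transfer fails (Theorem~\ref{thm:sharp}). The passage from prior bounds to posterior bounds follows the testing approach of \citet{barron1988}, \citet{ghosal2000} and \citet{ghosal2007}; the new ingredients are the estimates on the prior.

\section{Method}
\subsection{Gap-shrinkage prior}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $c,C$ for positive constants that may change between occurrences. Let $g(\theta)=h(D\theta)$, where $h:\R^q\to(-\infty,\infty]$ is proper, convex and lower semicontinuous, and the range of $D\in\R^{q\times p}$ meets the relative interior of $\operatorname{dom}h$. The proximal mapping and the gap are
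\[
T(\beta)=\arg\min_z\{\tfrac12\|\beta-z\|^2+g(z)\},\qquad
G(\theta,u)=h(D\theta)+h^*(u)-u^\top D\theta\ge0,
\]
with $h^*$ the Fenchel conjugate. The map $T$ is nonexpansive, and each $\beta$ can be written as $T(\beta)+D^\top u$ with $G(T(\beta),u)=0$. For a base density $\pi$ and $\alpha\ge1$, the gap-shrinkage prior of \citet{duan2026} is
\begin{equation}\label{eq:prior}
\Pi_0(\mathrm d\theta,\mathrm du)\propto e^{-\alpha G(\theta,u)}\pi(\beta)\dd\theta\dd u,\qquad \beta=\theta+D^\top u .
\end{equation}
We assume that it is proper for $\alpha=1$, and hence for all $\alpha\ge1$. Put $N=p+q$. The basic case is $D=I$, with $N=2p$; other choices of $D$ give generalized lasso penalties and sums of penalties.

Let $\nu$ be the exact projected prior, that is, the law of $T(\beta)$ when $\beta\sim\pi$. Let $\mu$ be the law of $T(\beta)$ under $\Pi_0$. The two differ because the density of $\beta$ under $\Pi_0$ is proportional to $Z(\beta)\pi(\beta)$, where
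\begin{equation}\label{eq:Z}
Z(\beta)=\int e^{-\alpha G(\beta-D^\top u,\,u)}\dd u .
\end{equation}
This factor need not flatten as $\alpha\to\infty$. For $g=\lambda|\cdot|$ on $\R$ and $|\beta|<\lambda$, we have $\alpha Z(\beta)\to2\lambda/(\lambda^2-\beta^2)$.

The following two families will be used for the high-dimensional results.

\begin{example}\label{ex:block}
Let $\theta=(\theta_1,\ldots,\theta_J)$ with $\theta_j\in\R^{a\times b}$ and $a\ge b$, let $D=I$, and let $g(\theta)=\lambda\sum_j\|\theta_j\|_*$, a sum of nuclear norms. This is the lasso penalty if $a=b=1$, the group lasso penalty if $b=1$, and the usual nuclear norm if $J=1$. Put $d=a+b$ and $k(\theta)=\sum_j\operatorname{rank}\theta_j$.
\end{example}

\begin{example}\label{ex:fused}
Let $h=\lambda\|\cdot\|_1$ and $D=(I,F^\top)^\top$, so that $g(\theta)=\lambda\|\theta\|_1+\lambda\|F\theta\|_1$. Assume that $F$ has no zero row. For some $d\ge2$, assume that each column of $F$ has $\ell_1$ norm at most $1/4$, has at most $d$ nonzero entries, and overlaps in support with at most $d$ other columns. A scaled incidence matrix of a graph with maximum degree $d$ gives the sparse fused lasso, for which $T$ has no closed form in general. Let $k(\theta)$ be the number of nonzero coordinates.
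\end{example}

\subsection{Properties of the prior}
\noindent\textit{Distance to the exact projection.}\quad
The first inequality below is due to \citet{carlier2023} when $D=I$. The second follows from a standard dilation argument for log-concave densities.

\begin{lemma}\label{lem:dist}
We have $\|\theta-T(\beta)\|^2\le G(\theta,u)$, and $\Pi_0(\|\theta-T(\beta)\|>r)\le2^qe^{-\alpha r^2/2}$ for all $r>0$.
\end{lemma}

\noindent\textit{Doubling inequality.}\quad
Fix $\theta_0=T(\beta_0)$ and write $U_r=\{\theta:\|\theta-\theta_0\|\le r\}$. The prior density can be very uneven near $\theta_0$. Nevertheless, the masses of concentric balls obey a bound that does not depend on the form of the penalty.

\begin{lemma}\label{lem:double}
If $\pi$ is standard Gaussian, then for $0<r\le R/2$,
\begin{equation}\label{eq:double}
\Pi_0(U_R)\le e^{N+2\|\beta_0\|^2}\Bigl\{\frac Rr\max\Bigl(1,\frac{\alpha r}{\sqrt N}\Bigr)\Bigr\}^N\Pi_0(U_r).
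\end{equation}
Moreover, $\Pi_0(U_{R_0})\ge1/2$ for $R_0^2=C\{N\log(e\alpha)+\|\beta_0\|^2\}$, with $C$ an absolute constant.
\end{lemma}

\noindent\textit{Comparison with the projected prior.}\quad
For the two examples, much more is true.

\begin{theorem}\label{thm:compare}
For each $\delta\in(0,1]$ there are constants $C_\delta$, $C$ and $\gamma\in(0,1)$, depending only on $\delta$, with the following property. Let $\pi$ be standard Gaussian, and suppose that
\begin{equation}\label{eq:lambda}
\lambda^2\ge
\begin{cases}
(a+b-2+\delta d)\log\alpha+C_\delta(d\log d+\log J)&\text{in Example~\ref{ex:block}},\\
C_\delta\{d\log(\alpha d)+\log p\}&\text{in Example~\ref{ex:fused}}.
\end{cases}
\end{equation}
Then for every measurable $\psi:\R^p\to[0,1]$,
\[
\int\psi\dd\mu\le C\Bigl(\int\psi\dd\nu\Bigr)^\gamma,\qquad
\int\psi\dd\nu\le C\Bigl(\int\psi\dd\mu\Bigr)^\gamma .
\]
\end{theorem}

The number $a+b-2$ counts the directions in which a rank-one block can rotate. The gap is quadratic in these directions, whereas it grows linearly around a zero block. Each direction therefore raises the prior weight of a nonzero block by a factor of order $\alpha^{1/2}$, and the Gaussian tail $e^{-\lambda^2/2}$ must offset the total.

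\begin{remark}
A base prior $\mathrm N(0,\tau^2I)$ reduces to the standard one on dividing $(\theta,u)$ by $\tau$, which replaces $\alpha$ by $\alpha\tau^2$ and $h$ by $h(\tau\,\cdot)/\tau^2$. One may also leave $\beta$ free of $(\theta,u)$, in which case the gap is $G+\|\beta-\theta-D^\top u\|^2/2$. Integrating out a standard Gaussian $\beta$ gives \eqref{eq:prior} with $\tau^2=1+1/\alpha$, so Theorem~\ref{thm:rate} below covers this version as well.
\end{remark}

\section{Theory on consistency and sharp contraction rates}
Let the data $Y$ at sample size $n$ have joint density $p_\theta$, and write $P_\theta$ for probability and expectation. Independence is not required. Let $K_n(\theta)$ be the larger of the mean and the variance of $\log(p_{\theta_0}/p_\theta)(Y)$ under $P_{\theta_0}$. A test $\phi$ has \emph{error at most $\epsilon$ against $A$} if $P_{\theta_0}\phi\le\epsilon$ and $\sup_{\theta\in A}P_\theta(1-\phi)\le\epsilon$. Conditions on $\theta$ are needed only within $\operatorname{dom}g$. We denote the posterior under \eqref{eq:prior}, with $\alpha=\alpha_n$, by $\Pi_n(\cdot\mid Y)$. The true value $\theta_0=T(\beta_0)$ may be any point in the range of $T$, including a kink or a boundary point.

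\subsection{Posterior consistency}
We begin with a result for general base densities.

\begin{theorem}\label{thm:consistency}
Fix $h$, $D$, $\pi$ and $\beta_0$, with $\pi$ bounded away from zero near $\beta_0$. Then $\Pi_0(U_r)\ge c\min(r,1/\alpha)^N$ for all $r>0$ and $\alpha\ge1$.

Suppose further that $\sup_{U_{r_n}}K_n=o(n)$ for some $r_n\le1$ with $\log(1/r_n)=o(n)$, and that $\log\alpha_n=o(n)$. If there are tests with error at most $e^{-c_1n}$ against a set $A$, for some $c_1>0$, then $P_{\theta_0}\Pi_n(A\mid Y)\to0$.
\end{theorem}

Taking for $A$ the complement of a neighborhood of $\theta_0$ gives consistency under the usual testing condition, with no assumption on the zero-gap set.

\subsection{Contraction rate for an arbitrary convex penalty}
The doubling inequality sharpens this to a rate.

\begin{theorem}\label{thm:rate}
Suppose that the following hold for constants $c_1,c_2,c_3>0$ and $\bar r\in(0,\infty]$.
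\begin{enumerate}
\item $K_n(\theta)\le c_1n\|\theta-\theta_0\|^2$ on $U_{\bar r}$.
\item For each finite $R\in[c_2\sqrt{p/n},\bar r]$, there is a test with error at most $e^{-c_3nR^2}$ against $U_R^c$.
\item One of the following is true.
\begin{enumerate}
\item The density $\pi$ is standard Gaussian; $p,q,h,D,\beta_0$ may vary with $n$; and either $\bar r=\infty$ or $N\log(n\alpha_n)+\|\beta_0\|^2=o(n)$.
\item The objects $h,D,\pi,\beta_0$ are fixed, $h$ is Lipschitz, $\pi$ is positive and continuous, and $\log\alpha_n=o(n)$.
\end{enumerate}
\end{enumerate}
Define
\begin{equation}\label{eq:rate}
\en^2=\frac{N\log(e+\alpha_n/\sqrt n)+\|\beta_0\|^2}{n}.
\end{equation}
Then there are constants $M_0$ and $C$ such that, for each $M\ge M_0$,
\[
P_{\theta_0}\Pi_n(\|\theta-\theta_0\|>M\en\mid Y)\le\frac{C}{M^2n\en^2}+o(1).
\]
In case (a), $M_0$ and $C$ depend only on $c_1,c_2,c_3$.
\end{theorem}

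Conditions (i) and (ii) concern the model alone. They hold with $\bar r=\infty$ for $Y\sim\mathrm N(\theta,I/n)$, by the test $1(\|Y-\theta_0\|>R/2)$, and likewise for Gaussian regression with a well-conditioned design. Case (b) includes lasso and generalized lasso penalties with a Cauchy base density. The next result shows that the dependence on $\alpha_n$ in \eqref{eq:rate} is exact.

\begin{theorem}\label{thm:ball}
Let $p=p_n\ge2$, $Y\sim\mathrm N(\theta,I/n)$ and $D=I$. Let $\pi$ be standard Gaussian and $g$ the convex indicator of the centered ball of radius $\sqrt p$. Suppose that $0<\sigma_n\le1/4$, $n\sigma_n^2\to\infty$ and $256\,n\sigma_n^2\le\log(\alpha_n/\sqrt n)$. If $\|\theta_0\|=(1-2\sigma_n)\sqrt p$, then
\[
P_{\theta_0}\Pi_n(\|\theta-\theta_0\|\le\sigma_n\sqrt p\mid Y)\to0 .
\]
\end{theorem}

Consider the Gaussian model with $D=I$, $p\ge2$ and $\log\alpha_n=O(n)$. By the two theorems, the worst-case rate over convex penalties and over $\|\beta_0\|^2\le p$ is exactly
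\[
\{(p/n)\log(e+\alpha_n/\sqrt n)\}^{1/2};
\]
when $\alpha_n=O(\sqrt n)$, the matching lower bound is the usual minimax bound. Taking $p$ and $\sigma_n$ constant in Theorem~\ref{thm:ball} also shows that the condition $\log\alpha_n=o(n)$ in Theorem~\ref{thm:consistency} cannot be weakened.

\begin{remark}
The relaxed posterior can contract faster than the exact one. Let $Y\sim\mathrm N(\theta,1/n)$, let $\pi$ be standard Gaussian, project onto $[0,\infty)$, and take $\theta_0^2=\log n/(2n)$. The exact posterior odds of the atom at zero are at least $c\sqrt n\,e^{-nY^2/2}$, which diverges in probability. The exact posterior thus has error of order $(\log n/n)^{1/2}$, while Theorem~\ref{thm:rate} gives $n^{-1/2}$ for every $\alpha_n=O(\sqrt n)$.
\end{remark}

\subsection{Contraction rate in high dimensions}
Let $\rho$ be a pseudometric on $\R^p$, and let $\en$ now be any sequence with $n\en^2\to\infty$. We say that a posterior \emph{contracts exponentially at rate $\en$} if for each $K>0$ there is an $M$ such that, with $P_{\theta_0}$-probability tending to one, it gives mass at most $e^{-Kn\en^2}$ to $\{\rho(\theta,\theta_0)>M\en\}$. This is the form of contraction that proofs by tests and sieves usually deliver.

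\begin{theorem}\label{thm:transfer}
In Example~\ref{ex:block} or~\ref{ex:fused}, let $\pi$ be standard Gaussian and let \eqref{eq:lambda} hold for a fixed $\delta$. The dimensions, the penalty, $\theta_0$ and $\rho$ may vary with $n$. Suppose that the following hold for some $r_n>0$ and a constant $c_1$.
\begin{enumerate}
\item If $\|\theta-\theta'\|\le r_n$, then $\rho(\theta,\theta')\le\en$ and $\int p_{\theta'}^2/p_\theta\le e^{n\en^2}$.
\item There are sets $B_n$ with $\nu(B_n)\ge e^{-c_1n\en^2}$, such that $K_n\le c_1n\en^2$ at all points within Euclidean distance $r_n$ of $B_n$.
\item $\alpha_nr_n^2/(q+n\en^2)\to\infty$.
\end{enumerate}
Then the gap-shrinkage posterior contracts exponentially at rate $\en$ if and only if the exact projected posterior does.
\end{theorem}

The relaxed prior enters the hypotheses only through the two numerical bounds \eqref{eq:lambda} and (iii) on $\alpha_n$. We illustrate with linear regression, which includes trace regression and matrix denoising.

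\begin{corollary}\label{cor:reg}
In either example, let $\pi$ be standard Gaussian and $Y\sim\mathrm N(X\theta,I_n)$, where $\|X\|_{\op}\le(np)^\kappa$ for a constant $\kappa\ge0$. Take $\alpha_n=(np)^{2\kappa+2}$ and $\lambda^2=C_\kappa d\log(np)$, with $C_\kappa$ a sufficiently large constant. If
\[
\en^2=\frac{\max\{k(\theta_0),1\}\,d\log(np)+\|\theta_0\|^2}{n}\le1,
\]
then the gap-shrinkage posterior contracts exponentially at rate $\en$ in $\rho(\theta,\theta')=\|X(\theta-\theta')\|/\sqrt n$.
\end{corollary}

The tuning does not use $k(\theta_0)$. When the first term in $\en^2$ dominates, the rate agrees up to logarithmic factors with those known for priors that select the support or the rank explicitly \citep{castillo2015,han2021}. Finally, the constant $a+b-2$ in \eqref{eq:lambda} cannot be reduced for any block shape with $a+b\ge3$.

\begin{theorem}\label{thm:sharp}
In Example~\ref{ex:block}, fix $a,b$ with $a+b\ge3$, and fix $\delta\in(0,1)$. Let $\pi$ be standard Gaussian, $J=n$, $\lambda=\log n$, $Y\sim\mathrm N(\theta,I/n)$ and $\theta_0=0$. Let $\rho$ be the Euclidean distance and $\en^2=\log n/n$. There is a sequence $\alpha_n$ with
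\[
\lambda^2\ge(1-\delta)(a+b-2)\log\alpha_n+(\log n)^{3/2}\quad\text{for all large }n,
\]
for which (i)--(iii) of Theorem~\ref{thm:transfer} hold and the exact posterior contracts exponentially at rate $\en$, but $P_{\theta_0}\Pi_n(\|\theta\|\le c\mid Y)\to0$ for some $c>0$.
\end{theorem}

\section{Discussion}
Increasing $\alpha$ moves $\theta$ toward $T(\beta)$, but it also moves the prior mass of $\beta$ toward regions where the penalty is curved. For this reason $\alpha$ needs an upper limit: $O(\sqrt n)$ for a uniform parametric rate, and \eqref{eq:lambda} for adaptation to sparsity or rank. Several questions remain. Our results treat the proximal construction \eqref{eq:prior} with a deterministic $\lambda$; they do not cover Bregman projections, or the sign-restricted and factorized variants in \citet{duan2026}. It would also be useful to extend Theorem~\ref{thm:compare} to a pure total-variation penalty, for which $T(\beta)$ is no longer determined by the large coordinates of $\beta$.

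\appendix
\bigskip
\begin{center}{\Large\textbf{Supplementary Material}}\end{center}

\section{Proofs}
\subsection{A standard posterior bound}
The following is the usual evidence bound \citep{ghosal2000,ghosal2007}. Its use with $\phi=0$ to obtain lower bounds follows \citet{castillo2008}.

\begin{lemma}\label{lem:evidence}
Let $\Pi$ be a prior, let $\Pi(B)>0$ with $K_n\le k$ on $B$, and let $t\ge2k>0$. There is an event $\mathcal E$ with $P_{\theta_0}(\mathcal E^c)\le4k/t^2$ such that, for all sets $A$ and tests $\phi$,
\[
P_{\theta_0}\{1_{\mathcal E}(1-\phi)\Pi(A\mid Y)\}\le\frac{e^t}{\Pi(B)}\int_AP_\theta(1-\phi)\dd\Pi(\theta).
\]
\end{lemma}
\begin{proof}
The average of $\log(p_{\theta_0}/p_\theta)$ under $\Pi(\cdot\mid B)$ has mean and variance at most $k$. Let $\mathcal E$ be the event that this average is at most $t$, and apply Chebyshev's inequality. On $\mathcal E$, Jensen's inequality gives $\int(p_\theta/p_{\theta_0})\dd\Pi\ge e^{-t}\Pi(B)$. Fubini's theorem bounds the numerator.
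\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:dist} and~\ref{lem:double}}
Choose $u_0$ with $\beta_0=\theta_0+D^\top u_0$ and $G(\theta_0,u_0)=0$. Write $x=\theta-\theta_0$, $v=u-u_0$ and $y=\beta-\beta_0=x+D^\top v$. Expanding the definition of $G$ gives
\begin{equation}\label{eq:split}
G(\theta,u)=G(\theta,u_0)+G(\theta_0,u)-x^\top(y-x).
\end{equation}
The first two terms are nonnegative convex functions of $x$ and of $v$, and they vanish at zero.

\begin{proof}[Proof of Lemma~\ref{lem:dist}]
Take $\beta_0=\beta$ in \eqref{eq:split}. Then $y=0$, so $G\ge\|x\|^2$. For fixed $\beta$, the function
\[
\Gamma(u)=G(\beta-D^\top u,u)=h(D\beta-DD^\top u)+h^*(u)-u^\top D\beta+\|D^\top u\|^2
\]
is convex and vanishes at $u_0$. Hence $\Gamma(u_0+v/2)\le\Gamma(u_0+v)/2$, and so $\int e^{-\alpha\Gamma/2}\le2^q\int e^{-\alpha\Gamma}$. The conditional mean of $e^{\alpha G/2}$ given $\beta$ is thus at most $2^q$. Markov's inequality completes the proof.
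\end{proof}

For $0<t\le1/2$, let $S_t(\theta,u)=(\theta_0+tx,u_0+tv)$. This map has Jacobian $t^N$ and sends $\beta$ to $\beta_0+ty$. By \eqref{eq:split} and convexity,
\begin{equation}\label{eq:dilate}
G\circ S_t\le tG+t(1-t)x^\top(y-x)\le tG+t\min(\|x\|\|y\|,\|y\|^2/4).
\end{equation}
Below, $w=e^{-\alpha G}\pi(\beta)$ is the unnormalized prior density.

\begin{proof}[Proof of Lemma~\ref{lem:double}]
We have
\[
\|\beta_0+y\|^2-\|\beta_0+ty\|^2\ge\tfrac34\|y\|^2-2\|\beta_0\|\|y\|\ge\tfrac12\|y\|^2-4\|\beta_0\|^2 .
\]
Together with \eqref{eq:dilate}, this gives
\begin{equation}\label{eq:w}
w\circ S_t\ge w\exp\{\|y\|^2/4-2\|\beta_0\|^2-\alpha t\min(\|x\|\|y\|,\|y\|^2/4)\}.
\end{equation}
The exponent is at least $-2\|\beta_0\|^2-\alpha^2t^2\|x\|^2$. Take $t=\min(r,\sqrt N/\alpha)/R$ and integrate over $U_R\times\R^q$, which $S_t$ maps into $U_r\times\R^q$. This proves \eqref{eq:double}.

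Next take $t=1/(2\alpha)$ and integrate \eqref{eq:w} over $\R^N$. We obtain $\int e^{\|y\|^2/8}\dd\Pi_0\le(2\alpha)^Ne^{2\|\beta_0\|^2}$, so $\|y\|\le R_0/2$ with probability at least $3/4$. By Lemma~\ref{lem:dist}, the same is true of $\|\theta-T(\beta)\|$. Finally, $\|x\|\le\|\theta-T(\beta)\|+\|y\|$ by nonexpansiveness.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:consistency}}
\begin{proof}
Since the prior is proper, $G$ is bounded on some bounded set $E\subset\R^N$ of positive volume. Let $t=c\min(r,1/\alpha)$ with $c$ small. On $S_t(E)$, we have $\theta\in U_r$, the density $\pi(\beta)$ is bounded below, and $\alpha G\le C$ by \eqref{eq:dilate}. The volume of $S_t(E)$ is $t^N$ times that of $E$. The normalizing constant $\int w$ is at most its value at $\alpha=1$. This proves the prior bound.

It follows that $\Pi_0(U_{r_n})\ge e^{-o(n)}$. Apply Lemma~\ref{lem:evidence} with $B=U_{r_n}$ and $t=c_1n/2$.
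\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}
\begin{proof}
In case (b), we may reduce $\bar r$ and assume it is finite. Note that $\en\to0$ whenever $\bar r<\infty$.

\smallskip\noindent\textbf{1. Prior bounds.}
We claim that
\begin{equation}\label{eq:ratio}
\Pi_0(U_R)\le Ce^{2n\en R}\,\Pi_0(U_{\en})\qquad(2\en\le R\le2\bar r),
\end{equation}
and that $\Pi_0(U_{\en})\ge e^{-o(n)}$ if $\bar r<\infty$.

In case (a), use \eqref{eq:double} with $r=\sqrt{N/n}\le\en$. Its multiplier is at most $e^{2n\en^2}(R/r)^N$, and $(R/r)^N\le e^{NR/r}\le e^{n\en R}$. This gives \eqref{eq:ratio} with $C=1$. Taking $R=R_0$ instead gives
\[
-\log\Pi_0(U_{\en})\le\log2+2n\en^2+\tfrac N2\log(nR_0^2/N)\le C\{N\log(en\alpha_n)+\|\beta_0\|^2\},
\]
which proves the second claim.

In case (b), $\operatorname{dom}h^*$ is bounded. Hence $y$ is bounded on the part of $U_{2\bar r}\times\R^q$ where $w>0$. There, $\pi(\beta_0+ty)\ge c\,\pi(\beta)$, and \eqref{eq:dilate} gives $w\circ S_t\ge c\,we^{-C\alpha t\|x\|}$. The choice of $t$ in the proof of \eqref{eq:double} now yields that inequality for $R\le2\bar r$, up to a constant factor, and \eqref{eq:ratio} follows as before. The second claim follows from Theorem~\ref{thm:consistency}.

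\smallskip\noindent\textbf{2. Sum over shells.}
Apply Lemma~\ref{lem:evidence} with $B=U_{\en}$, $k=c_1n\en^2$ and $t=c_3M^2n\en^2/4$. For large $M$, we have $P_{\theta_0}(\mathcal E^c)\le C/(M^2n\en^2)$. For $R=2^jM\en\le\bar r$ with $j\ge0$, the test in (ii) and \eqref{eq:ratio} give
\[
P_{\theta_0}\{1_{\mathcal E}\Pi_n(U_{2R}\setminus U_R\mid Y)\}\le e^{-c_3nR^2}(1+Ce^{t+4n\en R})\le Ce^{-c_3nR^2/2},
\]
provided $M\ge\max(1,c_2,16/c_3)$. These terms sum to at most $C/(M^2n\en^2)$. If $\bar r<\infty$, the remaining set $U_{\bar r}^c$ contributes at most $e^{-c_3n\bar r^2}\{1+e^t/\Pi_0(U_{\en})\}\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ball}}
\begin{proof}
Drop the index $n$ and put $s=1-\|\theta\|/\sqrt p$. In the ball, $G=\sqrt p\,\|u\|-u^\top\theta$, which is positively homogeneous in $u$. For $\|z\|<1$, the ellipsoid $\{u:\|u\|-z^\top u\le1\}$ has $(1-\|z\|^2)^{-(p+1)/2}$ times the volume of the unit ball. Hence
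\[
m(\theta):=\int e^{-\alpha G}\dd u=c_{p,\alpha}\{s(2-s)\}^{-(p+1)/2}.
\]
The unnormalized marginal density $\int e^{-\alpha G-\|\theta+u\|^2/2}\dd u$ is at most $m(\theta)$. Under the density $e^{-\alpha G}/m(\theta)$, the variable $\alpha G$ has mean $p$, by homogeneity. Also $G\ge s\sqrt p\,\|u\|$. If $s\ge1/\alpha$, then $\|u\|\le2\sqrt p$ with probability at least $1/2$, and the marginal density is at least $e^{-9p/2}m(\theta)/2$.

The hypotheses imply $\alpha\sigma\ge\alpha/\sqrt n\to\infty$. On $A=U_{\sigma\sqrt p}$ we have $\sigma\le s\le3\sigma$. Let $A'$ consist of the points with $1/\alpha\le s\le2/\alpha$ that lie on a ray from the origin meeting $A$. Then $A'\subset B=U_{4\sigma\sqrt p}$ for large $n$. In polar coordinates,
\[
\frac{\Pi_0(A)}{\Pi_0(B)}\le C^p\,\frac{\int_\sigma^{3\sigma}s^{-(p+1)/2}\dd s}{\int_{1/\alpha}^{2/\alpha}s^{-(p+1)/2}\dd s}\le C^p(\alpha\sigma)^{-(p-1)/2}\le C^p(\alpha/\sqrt n)^{-p/4}.
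\]
Apply Lemma~\ref{lem:evidence} with $\phi=0$, $k=16np\sigma^2$ and $t=2k$. Since $e^t\le(\alpha/\sqrt n)^{p/8}$, we get $P_{\theta_0}\Pi_n(A\mid Y)\le1/k+C^p(\alpha/\sqrt n)^{-p/8}\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:compare}}
Let $H(\beta)$ be obtained from $\beta$ by setting to zero the singular values at most $\lambda$ in Example~\ref{ex:block}, and the coordinates of modulus at most $\lambda/2$ in Example~\ref{ex:fused}. In both cases $T=T\circ H$. In the first, $T$ soft-thresholds the singular values. In the second, the optimality condition is $\beta=\theta+u+F^\top v$ with $\|F^\top v\|_\infty\le\lambda/4$, where $u_j=\lambda\operatorname{sign}\theta_j$ if $\theta_j\ne0$. Thus $\theta_j\neq0$ forces $|\beta_j|>\lambda/2$, and the minimization can be restricted to vectors supported on those coordinates.

Let $\bar\mu$ and $\bar\nu$ be the laws of $H(\beta)$ under $\Pi_0$ and $\pi$, and let $f=\mathrm d\bar\mu/\mathrm d\bar\nu$. By H\"older's inequality, the theorem holds with $\gamma=\eta/(1+\eta)$ once we show
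\begin{equation}\label{eq:moments}
\int f^{1+\eta}\dd\bar\nu\le C,\qquad\int f^{-1-\eta}\dd\bar\mu=\int f^{-\eta}\dd\bar\nu\le C .
\end{equation}
The proof also gives the following bounds, which we use later:
\begin{equation}\label{eq:tail}
\bar\nu(\{0\})\ge1/2,\qquad\int e^{\|z\|^2/4}\dd\bar\nu(z)\le C .
\end{equation}
In this subsection $C$ is absolute, and $C_\delta$ is large enough that $\lambda\ge2$.

\begin{proof}[Proof for Example~\ref{ex:block}]
The blocks are independent under both priors, so consider one block. For $0\le l\le b$, consider matrices of size $(a-b+l)\times l$. By orthogonal invariance, \eqref{eq:Z} depends only on the singular values $s\in[0,\infty)^l$. Let $Z_l(s)$ be its value multiplied by $\alpha^{(a-b+l)l}$, with $Z_0=1$. Put
\[
\Lambda(y)=d^dy^d,\qquad\zeta(y)=2\min(\sqrt\alpha,|y-\lambda|^{-1}),\qquad\omega(y)=\alpha^{(d-2)/2}\zeta(y).
\]

\noindent\textbf{1. Removing one singular value.}
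With $\bar s=\max(\lambda,y,s_1,\ldots,s_{l-1})$, we claim that
\begin{equation}\label{eq:harnack}
\Lambda(\bar s)^{-C}\le Z_l(y,s)/Z_{l-1}(s)\le2^d\omega(y).
\end{equation}
Take $\beta=\operatorname{diag}(y,\beta')$, where a prime denotes deletion of the first row and column. These contain $m\le d-1$ entries. Let $u_{\rm off}$ be the $m-1$ of them other than $u_{11}$. With $\theta=\beta-u$, we have $\theta_{\rm off}=-u_{\rm off}$. We use the pinching inequality $\|\theta\|_*\ge|\theta_{11}|+\|\theta'\|_*$, a form of the decomposability exploited by \citet{negahban2012}. It gives
\[
G(\theta,u)\ge(\lambda|\theta_{11}|-u_{11}\theta_{11})+G(\theta',u')+\|u_{\rm off}\|^2 ,
\]
and $\|u\|_{\op}\le\lambda$ implies $|u_{11}|\le\lambda$ and $\|u'\|_{\op}\le\lambda$. The first term is at least $\{\theta_{11}-(y-\lambda)_+\}^2$ by Lemma~\ref{lem:dist}. It is also at least $(y-\lambda)(\lambda-u_{11})$ if $y>\lambda$, and at least $(\lambda-y)|\theta_{11}|$ if $y<\lambda$. The integral over $u_{11}$ is therefore at most $\zeta(y)/\alpha$. The integral over $u_{\rm off}$ is at most $(2/\sqrt\alpha)^{m-1}$. This proves the upper bound.

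For the lower bound, let $\|u'\|_{\op}\le\lambda$ and $\hat u=\operatorname{diag}\{\min(y,\lambda),u'\}$, so that $G(\beta-\hat u,\hat u)=G(\beta'-u',u')$. Put $t=1/(8d^2\alpha\lambda\bar s)$ and $u=(1-t)\hat u+z$, where $z$ is supported on the first row and column and has entries in $[-t\lambda/d,t\lambda/d]$. Then $\|u\|_{\op}\le\lambda$ and $\|u-\hat u\|\le2t\lambda\sqrt d$. On the operator-norm ball, $u\mapsto G(\beta-u,u)$ is Lipschitz with constant $4\bar s\sqrt d$. Thus $\alpha G$ increases by at most one from $\hat u$ to $u$. The affine map $(u',z)\mapsto u$ has Jacobian at least $(1-t)^{d^2}\ge7/8$. Integration gives $Z_l(y,s)\ge\frac7{8e}(4d^3\bar s)^{-m}Z_{l-1}(s)$, as required.

\smallskip\noindent\textbf{2. Normalizing constants.}
The unordered singular values of a standard Gaussian matrix of this size have density proportional to
\begin{equation}\label{eq:wishart}
V_l(s)=\prod_{i\le l}s_i^{a-b}e^{-s_i^2/2}\prod_{i<j\le l}|s_i^2-s_j^2|;
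\end{equation}
see \citet[Chapter 3]{muirhead1982}. Put $\lambda_1=(\lambda^2-1)^{1/2}$. Let $I_l$ and $\bar I_l$ be the integrals of $Z_lV_l$ over $[0,\lambda_1]^l$ and $[0,\infty)^l$. Then
\begin{equation}\label{eq:I}
\Lambda(\lambda)^{-C}\le I_l/I_{l-1}\le\Lambda(\lambda)^C\alpha^{d/2}.
\end{equation}
Indeed, $V_l(y,s)/V_{l-1}(s)$ is $e^{-y^2/2}$ times a product of at most $d$ factors $|y-\xi|$ with $\xi$ real. The upper bound follows from \eqref{eq:harnack} and $\omega\le2\alpha^{d/2}$. For the lower bound, restrict $y$ to $[0,1]$ and use \eqref{eq:harnack}, Jensen's inequality and $\int_0^1\log|y-\xi|\dd y\ge-2$.

Let $\eta=\delta/3$. For an absolute constant $C_0$, large enough for the uses below, define
\[
\epsilon=\int_{\lambda_1}^\infty\Lambda(y)^{C_0}\{\omega(y)^{1+\eta}+\alpha^{\eta d/2}\}e^{-y^2/2}\dd y .
\]
For large $C_\delta$, we have $\Lambda(y)^{C_0}\le e^{\eta y^2/2}$ when $y\ge\lambda_1$. Also $\int\zeta^{1+\eta}\le C\eta^{-1}\alpha^{\eta/2}$. Therefore
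\[
\epsilon\le C\eta^{-1}\alpha^{(d-2+\eta d)/2}e^{-(1-\eta)\lambda^2/2}\le1/(4J),
\]
by \eqref{eq:lambda} and the inequality $(1-\eta)(d-2+\delta d)\ge d-2+\eta d$.

Consider the part of $\bar I_l$ where exactly $k$ singular values exceed $\lambda_1$. Remove these in decreasing order, using \eqref{eq:harnack}, and then use \eqref{eq:I}. This part is at most
\[
\binom lk\Bigl\{\int_{\lambda_1}^\infty2^d\omega(y)y^de^{-y^2/2}\dd y\Bigr\}^kI_{l-k}\le\epsilon^kI_l .
\]
Consequently $I_l\le\bar I_l\le2I_l$ for all $l\le b$.

\smallskip\noindent\textbf{3. The law of the large singular values.}
Let $k\ge1$. On matrices of rank $k$, the nonzero singular values $y\in(\lambda,\infty)^k$ have, under $\bar\mu$, the density
\[
\binom bk\frac{V_k(y)}{\bar I_b}\int_{[0,\lambda]^{b-k}}Z_b(y,s)V_{b-k}(s)\prod_{i,j}(y_i^2-s_j^2)\dd s .
\]
The last product is at most $\prod_iy_i^d$, and it is at least one when all $s_j\le\lambda_1$. Apply \eqref{eq:harnack} to the $y_i$ in decreasing order, and then Step 2. The density divided by $\binom bkV_k(y)$ lies between
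\begin{equation}\label{eq:two}
\prod_{i\le k}\Lambda(y_i)^{-C}\alpha^{-d/2}\qquad\text{and}\qquad\prod_{i\le k}\Lambda(y_i)^C\omega(y_i).
\end{equation}
The same argument with $Z_l\equiv1$ gives these bounds for $\bar\nu$, without the factors $\alpha^{-d/2}$ and $\omega$. In particular, the density under $\bar\nu$ is at most $\prod_i\Lambda(y_i)^Ce^{-y_i^2/2}$. Summing over $k$ and multiplying over the blocks gives \eqref{eq:tail} for large $C_\delta$.

Both laws are invariant under left and right orthogonal transformations. Hence $f$ is the ratio of the two densities, and it too obeys the bounds \eqref{eq:two}. Matrices of rank $k$ thus contribute at most $\epsilon^k$ to each of the $\bar\nu$-integrals of $1$, $f$, $f^{1+\eta}$ and $f^{-\eta}$. The first two show that $1-2\epsilon\le f(0)\le(1-2\epsilon)^{-1}$. The integrals in \eqref{eq:moments} are therefore at most $1+C\epsilon$ for one block, and at most $(1+C\epsilon)^J\le e^C$ for all $J$ blocks.
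\end{proof}

\begin{proof}[Proof for Example~\ref{ex:fused}]
Write the dual variable as $(u,v)$, and change variables from $u$ to $\theta=\beta-u-F^\top v$. With $Q(\theta)=g(\theta)+\|\theta\|^2-\beta^\top\theta$,
\[
Z(\beta)=\iint e^{-\alpha Q(\theta)}\,1\{\|v\|_\infty\le\lambda\}\prod_j1\{|\beta_j-\theta_j-(F^\top v)_j|\le\lambda\}\dd\theta\dd v .
\]
Let $S$ be a set of $k\ge1$ coordinates that contains every $j$ with $|\beta_j|>\lambda/2$. Let $S'$ be the other coordinates sharing a row of $F$ with $S$, so $|S'|\le kd$, and let $O$ be the rest. We extend subvectors by zero.

\smallskip\noindent\textbf{1. Approximate factorization.}
No row meets both $S$ and $O$, so $Q(\theta_S+\theta_O)=Q(\theta_S)+Q(\theta_O)$. For $j\notin S$, moving $\theta_j$ away from zero increases $Q$ at rate at least $\lambda/4$, and at rate at most $3\lambda$ while $|\theta_j|\le\lambda/4$. Hence
\[
\tfrac14\lambda\|\theta_{S'}\|_1\le Q(\theta)-Q(\theta_S)-Q(\theta_O)\le3\lambda\|\theta_{S'}\|_1,
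\]
where the second inequality requires $\|\theta_{S'}\|_\infty\le\lambda/4$.

Let $W(\beta_O)=\int e^{-\alpha Q(\theta_O)}\dd\theta_O$. By the lower bound on the rate of increase, the region $\|\theta_O\|_\infty>\lambda/4$ carries a fraction at most $pe^{-\alpha\lambda^2/16}\le1/2$ of this integral. Let $Z_S(\beta_S)$ be \eqref{eq:Z} for the submodel with coordinates $S$ and the rows of $F$ that meet $S$, and let $m$ be the number of other rows.

To bound $Z$ above, drop the indicators with $j\notin S$. To bound it below, restrict to $\|\theta_{S^c}\|_\infty\le\lambda/4$, where those indicators equal one. This gives
\[
\tfrac12\,3^{-|S'|}\le\frac{Z(\beta)}{(2\lambda)^m(\alpha\lambda)^{-|S'|}Z_S(\beta_S)W(\beta_O)}\le8^{|S'|}.
\]

\noindent\textbf{2. Moments of the density ratio.}
The dual variable of the submodel ranges over a cube of dimension $q_S\le k(d+1)$. On this cube the gap is convex, has minimum zero, and is at most $4\lambda^2(\|\beta_S\|_1+k)$. Shrinking the cube toward a minimizer by the factor $1/(4\alpha\lambda^2)$ shows that
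\[
(4\alpha\lambda^2)^{-q_S}e^{-\|\beta_S\|_1-k}\le(2\lambda)^{-q_S}Z_S(\beta_S)\le1 .
\]
Suppose that $H(\beta)=z$ has support $S$, that $H(\beta')=0$, and that $\beta'=\beta$ off $S$. The last two displays give
\[
|\log\{Z(\beta)/Z(\beta')\}|\le\sum_{j\in S}\{Cd\log(\alpha\lambda)+|z_j|\}.
\]
Now $f(z)$ is proportional to the conditional mean of $Z$ under $\pi$ given $H=z$. The coordinates off $S$ have the same law given $H=z$ as given $H=0$. Hence $|\log\{f(z)/f(0)\}|$ obeys the same bound. By independence and \eqref{eq:lambda},
\[
\int\{f/f(0)\}^{\pm2}\dd\bar\nu\le\Bigl\{1+(\alpha\lambda)^{Cd}\int_{|y|>\lambda/2}e^{2|y|-y^2/2}\dd y\Bigr\}^p\le e .
\]
Since $\int f\dd\bar\nu=1$, Jensen's inequality gives $e^{-1/2}\le f(0)\le e^{1/2}$. This proves \eqref{eq:moments} with $\eta=1$. The bounds \eqref{eq:tail} follow from independence and $\lambda^2\ge C_\delta\log(2p)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:transfer}}
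\begin{proof}
We turn contraction of one posterior into a test, and apply that test to the other posterior. The correspondence between posterior convergence and prior-averaged tests is due to \citet{barron1988}; see also \citet{kleijn2021}.

Put $L=n\en^2$ and $A_M=\{\rho(\theta,\theta_0)>M\en\}$. By Lemma~\ref{lem:dist} and (iii), the probability $\xi_n=\Pi_0(\|\theta-T(\beta)\|>r_n)$ is eventually below $e^{-KL}$ for every $K$. Let $B$ be the $r_n$-neighborhood of $B_n$. By Theorem~\ref{thm:compare},
\[
\Pi_0(B)\ge\mu(B_n)-\xi_n\ge\{\nu(B_n)/C\}^{1/\gamma}-\xi_n .
\]
Thus both $\nu$ and $\Pi_0$ give $B$ mass at least $e^{-c_2L}$, for a constant $c_2$ and large $n$.

Let $\Pi$ be one of these two priors and $\Pi'$ the other. Suppose that the posterior under $\Pi$ contracts exponentially. Fix $K$ and a corresponding $M$. Let $\phi=1$ if $p_{\theta_0}(Y)=0$ or $\int_{A_M}(p_\theta/p_{\theta_0})\dd\Pi>e^{-(K-1)L}$, and let $\phi=0$ otherwise. By Markov's inequality, $\int(p_\theta/p_{\theta_0})\dd\Pi\le e^L$ with probability tending to one. Hence $P_{\theta_0}\phi\to0$. Put $\psi_M(\theta)=1_{A_M}(\theta)P_\theta(1-\phi)$. Fubini's theorem gives $\int\psi_M\dd\Pi\le e^{-(K-1)L}$.

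By (i) and the Cauchy--Schwarz inequality, $\psi_{M+1}(\theta')\le e^{L/2}\psi_M(\theta)^{1/2}$ whenever $\|\theta-\theta'\|\le r_n$. Apply this to the pair $(\theta,T(\beta))$ under $\Pi_0$, in both orders:
\[
\int\psi_{M+1}\dd\Pi_0\le\xi_n+e^{L/2}\Bigl(\int\psi_M\dd\mu\Bigr)^{1/2},\qquad
\int\psi_{M+1}\dd\mu\le\xi_n+e^{L/2}\Bigl(\int\psi_M\dd\Pi_0\Bigr)^{1/2}.
\]
Together with Theorem~\ref{thm:compare}, these give, for either choice of $\Pi$,
\[
\int\psi_{M+1}\dd\Pi'\le C\xi_n^\gamma+Ce^{L/2-\gamma(K-1)L/2}.
\]
Use Lemma~\ref{lem:evidence} for $\Pi'$ with $t=2c_1L$, and then Markov's inequality. With probability tending to one, $\Pi'(A_{M+1}\mid Y)\le\exp\{(2c_1+c_2+2-\gamma K/2)L\}$. Since $K$ is arbitrary, the posterior under $\Pi'$ contracts exponentially.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:reg}}
\begin{proof}
Take $r_n=(np)^{-\kappa}$ and $B_n=U_{r_n}$. Here $K_n(\theta)=\|X(\theta-\theta_0)\|^2$ and $\int p_{\theta'}^2/p_\theta=\exp\|X(\theta-\theta')\|^2$. Since $\en\le1$, we have $d\le n$ and $q\le2np$ for large $n$. Conditions \eqref{eq:lambda}, (i) and (iii) of Theorem~\ref{thm:transfer}, and the bound on $K_n$ in (ii), follow at once.

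We next bound $\nu(B_n)$. In Example~\ref{ex:block}, let $\mathcal S$ be the subspace in which each block has row and column spaces orthogonal to those of the corresponding block of $\theta_0$. In Example~\ref{ex:fused}, let $\mathcal S$ consist of the vectors vanishing on the support of $\theta_0$. In both cases $\dim\mathcal S^\perp\le k(\theta_0)d$. The optimality conditions give $\beta_1\in\mathcal S^\perp$ with $\|\beta_1\|\le\|\theta_0\|+2\lambda k(\theta_0)^{1/2}$, such that $T(\beta_1+z)=\theta_0$ for all $z\in\mathcal S$ with $H(z)=0$. In the first example, add $\lambda$ to the nonzero singular values of $\theta_0$. In the second, project any element of $\theta_0+\partial g(\theta_0)$ onto $\mathcal S^\perp$.

The components of $\beta\sim\pi$ in $\mathcal S$ and $\mathcal S^\perp$ are independent, and $H(\beta)=0$ implies $H(\beta_{\mathcal S})=0$. By \eqref{eq:tail} and nonexpansiveness,
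\[
\nu(B_n)\ge\tfrac12\Pr(\|\beta_{\mathcal S^\perp}-\beta_1\|\le r_n)\ge\tfrac12e^{-\|\beta_1\|^2/2}(cr_n/\sqrt p)^{k(\theta_0)d}\ge e^{-Cn\en^2}.
\]

It remains to show that the exact posterior contracts exponentially. Given $K$, let $\mathcal F$ be the set of $\theta$ with $\|\theta\|^2\le4Kn\en^2$ and $k(\theta)\le16Kn\en^2/\lambda^2$. It contains $T(\beta)$ whenever $\|H(\beta)\|^2\le4Kn\en^2$, so $\nu(\mathcal F^c)\le Ce^{-Kn\en^2}$ by \eqref{eq:tail}. Each $\theta\in\mathcal F$ is a sum of $k(\theta)\le p$ terms, each specified by a block or coordinate index and at most $d$ real numbers. Discretizing these numbers gives an $r_n$-net of $\mathcal F$ whose log-cardinality is at most $C_K(n\en^2/\lambda^2)\,d\log(np)\le C_Kn\en^2$.

Take the maximum of the likelihood ratio tests, with threshold one, against the net points at $\rho$-distance at least $(M-1)\en$ from $\theta_0$. By the Gaussian tail bound, for large $M$ this test has error at most $\exp\{(C_K-cM^2)n\en^2\}\le e^{-Kn\en^2}$ against $\mathcal F\cap\{\rho(\theta,\theta_0)>M\en\}$. Since $K$ is arbitrary, Lemma~\ref{lem:evidence} and Markov's inequality give exponential contraction under $\nu$. Theorem~\ref{thm:transfer} now applies.
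\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
\begin{proof}
Constants may depend on $a,b,\delta$, and $n$ is large. We have $\nu(\{0\}^c)\le n\Pr(\chi^2_{ab}>\log^2n)$, which decays faster than any power of $n$. The expected exact posterior mass of $\{0\}^c$ is at most $\nu(\{0\}^c)/\nu(\{0\})$, so the exact posterior contracts exponentially. Conditions (i) and (ii) hold with $r_n=\en$ and $B_n=\{0\}$. Condition (iii) holds if $\alpha_n$ grows faster than any power of $n$.

\smallskip\noindent\textbf{1. Growth of the prior mass.}
For one block and $R>0$, define the increasing function
\[
\Psi(R)=\int_{\|x\|\le R}\int_{\|u\|_{\op}\le\lambda}\exp\{-\lambda\|x\|_*+\langle u,x\rangle-\|u\|^2/2\}\dd u\dd x\le CR^{ab}.
\]
We claim that
\begin{equation}\label{eq:Psi}
\Psi(R)\ge\lambda^{-C}e^{-\lambda^2/2}R^{(d-2)/2}\qquad(R\ge\lambda).
\end{equation}
Restrict $x$ to have its largest singular value in $[R/4,R/2]$ and all others below $1/\lambda$. Lebesgue measure induces the weight \eqref{eq:wishart} without its Gaussian factors, so this set has volume at least $\lambda^{-C}R^{d-1}$.

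By invariance, take such an $x$ to be diagonal, with decreasing nonnegative entries. Put $\sigma=1/(\lambda R)$ and $u=\lambda z$. Restrict $z_{11}$ to $[1-2\sigma,1-\sigma]$, the other $d-2$ entries of the first row and column to modulus at most $c\sqrt\sigma$, and the remaining entries to modulus at most $c/\lambda$. For small $c$,
\[
\|z\|_{\op}\le\left\|\begin{pmatrix}1-\sigma&\sqrt{\sigma/2}\\ \sqrt{\sigma/2}&1/2\end{pmatrix}\right\|_{\op}=1 .
\]
These $u$ fill a volume at least $\lambda^{-C}R^{-d/2}$. They satisfy $\lambda\|x\|_*-\langle u,x\rangle\le C$ and $\|u\|^2\le\lambda^2+C$. This proves \eqref{eq:Psi}.

\smallskip\noindent\textbf{2. Choice of $\alpha_n$.}
Define $\log R_2=\lambda^2/\{(1-\delta/2)(d-2)\}$ and $R_1=R_2^{\delta/(10ab)}$. By Step 1, $\Psi(R_2)\ge R_2^{\delta/5}$ and $\Psi(R_1)\le CR_2^{\delta/10}$. Fix $A>1$, and let $i$ be the first integer with $R_2A^{-i}\le R_1$. Then $A^i\le R_2$, so
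\[
\Psi(R_2)/\Psi(R_2A^{-i})\ge R_2^{\delta/11}\ge A^{i\delta/11}.
\]
The left side is a product of $i$ consecutive ratios. Hence some $R\in[R_1,R_2]$ satisfies $\Psi(R/A)\le A^{-\delta/11}\Psi(R)$. Set $\alpha_n=\sqrt n\,R$. Since $R\ge R_1\ge e^{c\log^2n}$, condition (iii) holds. Since $R\le R_2$, the inequality for $\lambda^2$ in the theorem holds.

\smallskip\noindent\textbf{3. The relaxed posterior.}
If $\|\theta_j\|\le n^{-1/2}$ and $\|u_j\|_{\op}\le\lambda$, then $\|\theta_j+u_j\|^2=\|u_j\|^2+o(1)$ uniformly. Substituting $x=\alpha_n\theta_j$ gives
\[
\frac{\Pi_0\{\|\theta_j\|\le1/(A\sqrt n)\}}{\Pi_0\{\|\theta_j\|\le1/\sqrt n\}}\le\frac{2\Psi(R/A)}{\Psi(R)}\le2A^{-\delta/11}.
\]
Apply Lemma~\ref{lem:evidence} to block $j$, with $\phi=0$, $k=1$ and $t=4$. The expected posterior probability of $\|\theta_j\|\le1/(A\sqrt n)$ is at most $1/4+2e^4A^{-\delta/11}$, which is below $1/2$ if $A$ was chosen large enough. Under the joint law of the data and a posterior draw, the $n$ blocks are independent and identically distributed. With probability tending to one, more than $n/4$ of them have norm above $1/(A\sqrt n)$, and then $\|\theta\|>1/(2A)$.
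\end{proof}

\begin{thebibliography}{99}
\bibitem[Aguilar et~al.(2026)]{aguilar2026}
J.~E. Aguilar, D.~Kohns, E.~Yanchenko, S.~Sugasawa, K.~Irie, A.~Vehtari and P.-C. B\"urkner. Proximal R2 priors for structured variance allocation. arXiv:2610.38879, 2026.

\bibitem[Barron(1988)]{barron1988}
A.~R. Barron. The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions. Technical Report 7, Department of Statistics, University of Illinois, 1988.

\bibitem[Carlier(2023)]{carlier2023}
G.~Carlier. Fenchel--Young inequality with a remainder and applications to convex duality and optimal transport. \emph{SIAM Journal on Optimization}, 33, 2023.

\bibitem[Castillo(2008)]{castillo2008}
I.~Castillo. Lower bounds for posterior rates with Gaussian process priors. \emph{Electronic Journal of Statistics}, 2, 2008.

\bibitem[Castillo et~al.(2015)]{castillo2015}
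I.~Castillo, J.~Schmidt-Hieber and A.~van der Vaart. Bayesian linear regression with sparse priors. \emph{Annals of Statistics}, 43, 2015.

\bibitem[Duan et~al.(2020)]{duan2020}
L.~L. Duan, A.~L. Young, A.~Nishimura and D.~B. Dunson. Bayesian constraint relaxation. \emph{Biometrika}, 107, 2020.

\bibitem[Duan et~al.(2026)]{duan2026}
L.~L. Duan, S.~Cho and M.~Yin. Relaxation of projected prior with continuous gap shrinkage. arXiv:2605.14936, 2026.

\bibitem[Ghosal et~al.(2000)]{ghosal2000}
S.~Ghosal, J.~K. Ghosh and A.~van der Vaart. Convergence rates of posterior distributions. \emph{Annals of Statistics}, 28, 2000.

\bibitem[Ghosal and van der Vaart(2007)]{ghosal2007}
S.~Ghosal and A.~van der Vaart. Convergence rates of posterior distributions for noniid observations. \emph{Annals of Statistics}, 35, 2007.

\bibitem[Han(2021)]{han2021}
Q.~Han. Oracle posterior contraction rates under hierarchical priors. \emph{Electronic Journal of Statistics}, 15, 2021.

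\bibitem[Kleijn(2021)]{kleijn2021}
B.~J.~K. Kleijn. Frequentist validity of Bayesian limits. \emph{Annals of Statistics}, 49, 2021.

\bibitem[Lin and Dunson(2014)]{lin2014}
L.~Lin and D.~B. Dunson. Bayesian monotone regression using Gaussian process projection. \emph{Biometrika}, 101, 2014.

\bibitem[Muirhead(1982)]{muirhead1982}
R.~J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.

\bibitem[Negahban et~al.(2012)]{negahban2012}
S.~N. Negahban, P.~Ravikumar, M.~J. Wainwright and B.~Yu. A unified framework for high-dimensional analysis of $M$-estimators with decomposable regularizers. \emph{Statistical Science}, 27, 2012.

\bibitem[Presman and Xu(2023)]{presman2023}
R.~Presman and J.~Xu. Distance-to-set priors and constrained Bayesian inference. In \emph{AISTATS}, 2023.

\bibitem[Xu and Duan(2023)]{xu2023}
M.~Xu and L.~L. Duan. Bayesian inference with the $\ell_1$-ball prior: solving combinatorial problems with exact zeros. \emph{Journal of the Royal Statistical Society, Series B}, 85, 2023.

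\bibitem[Xu et~al.(2024)]{xu2024}
M.~Xu, H.~Zhou, Y.~Hu and L.~L. Duan. Bayesian inference using the proximal mapping: uncertainty quantification under varying dimensionality. \emph{Journal of the American Statistical Association}, 119, 2024.

\bibitem[Zeng et~al.(2025)]{zeng2025}
C.~Zeng, Y.~Yang, J.~Xu and L.~L. Duan. Gradient-bridged posterior: Bayesian inference for models with implicit functions. arXiv:2503.11637, 2025.

\bibitem[Zhou et~al.(2024)]{zhou2024}
X.~Zhou, Q.~Heng, E.~C. Chi and H.~Zhou. Proximal MCMC for Bayesian inference of constrained and regularized estimation. \emph{The American Statistician}, 78, 2024.
\end{thebibliography}

\end{document}
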